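# Nonparametric estimation of time-changed Lévy models under logarithmic sampling frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $X$ be a Lévy process with Lévy measure $\nu$, run on a clock $\tau(t)=\int_0^t g(Y_u)du$. Here $Y$ is a stationary mixing Markov process of unknown law, which may depend on the Lévy process. From observations with step $\delta$ on $[0,T]$, we estimate $\beta(\varphi)=\int\varphi\,d\nu$, up to the mean speed of the clock. The function $\varphi$ is bounded and vanishes at zero. It is smooth and flat to second order at zero or, for compound Poisson processes, merely measurable. The known central limit theorems use an estimator that in general needs $T\delta^2\to0$. Under a moment condition on the clock and a Gevrey bound of order $s\ge0$ on $t\mapsto\mathbb E\varphi(X_t)$, we give a $\sqrt T$-asymptotically normal estimator that needs only
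$$\delta\le c\,\frac{\log\log T}{(\log T)^{s+1}}.$$
This order is sharp. If $c$ is replaced by a large constant, no estimator has rate $\sqrt T$ uniformly over the class, even for independent clocks. The positive result covers Cox–Ingersoll–Ross clocks with leverage and self-exciting jumps, when $\varphi$ is a Gevrey function or the Lévy process is compound Poisson.

**AMS subject classifications:** 60G51; 60F05; 62M05.

**Keywords and phrases:** Lévy processes, random clocks, leverage, high-frequency inference, extrapolation.

## 1. Introduction

Lévy processes account for the heavy tails and the asymmetry of asset returns. Their increments are independent, however, so they cannot reproduce persistent volatility or its correlation with the returns. Carr et al. [5] and Carr and Wu [6] obtained both effects by modelling the log price as
$$X_t=Z_{\tau(t)},\qquad \tau(t)=\int_0^t r(u)\,du, \tag{1.1}$$
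where $Z$ is a Lévy process with triplet $(b,\sigma^2,\nu)$ and $r\ge0$ is a random rate. Mean reversion of $r$ produces clustering, and dependence between $r$ and $Z$ produces leverage. Nonparametric methods for $\nu$ are built on the integrals $\beta(\varphi):=\int\varphi\,d\nu$. The time scale of $Z$ is arbitrary, so the natural target is $\theta:=\bar\zeta\beta(\varphi)$, where $\bar\zeta$ is the long-run mean of $r$.

Figueroa-López [11] studied the realized $\varphi$-variation
$$\hat\beta_n(\varphi):=\frac1T\sum_{k=1}^n\varphi(X_{t_k}-X_{t_{k-1}}),\qquad 0=t_0<\dots<t_n=T, \tag{1.2}$$
when $r$ is driven by an ergodic diffusion independent of $Z$. He proved consistency and a central limit theorem with random centering. The limit theorem centered at $\theta$, left open there, is the subject of [12], again for independent clocks. The statistic (1.2) needs very frequent data. Already for a standard Poisson process sampled with step $\delta$, its bias is $\delta(\varphi(2)-2\varphi(1))/2+O(\delta^2)$. Centering at $\theta$ therefore requires $T\delta^2\to0$ in general.

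More is known under additional structure. For jump measures that do not vary in time, functional limit theorems were proved by Nickl et al. [17] and by Hoffmann and Vetter [13]. Coca [7] attains the rate $\sqrt T$ at a fixed step for compound Poisson processes. Duval's corrected density estimators allow any polynomial relation between $\delta$ and $T$, for compound Poisson processes [9] and for renewal reward processes with a parametric waiting time law [10]. Belomestny [2] handles an unknown independent clock at a fixed step, provided that $Z$ has several independent components.

We determine how frequent the observations must be in dimension one, when the law of the clock is unknown. Suppose, informally, that:

(i) $r=g(Y)$ for a stationary, sufficiently mixing Markov process $Y$, possibly dependent on $Z$, and $r$ has enough moments;

(ii) $\varphi$ is bounded, smooth and flat to second order at zero; or $Z$ is compound Poisson and $\varphi$ is bounded and measurable with $\varphi(0)=0$;

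(iii) for some $s\ge0$, the $i$-th derivative of $t\mapsto\mathbb E\varphi(X_t)$ is bounded by $B^i(i!)^s$.

Put
$$\delta_s(T):=\frac{\log\log T}{(\log T)^{s+1}}.$$
We construct an explicit estimator $\tilde\beta_T$ such that, for a small constant $c_*$ and any step $\delta\le c_*\delta_s(T)$,
$$\sqrt T\,(\tilde\beta_T-\theta)\stackrel{\mathfrak D}{\to}\mathcal N(0,\Sigma^2). \tag{1.3}$$
The limit is the one that would be obtained if every jump were observed. Thus $T$ times a power of $\log T$ observations suffice, where (1.2) needs more than $T^{3/2}$.

Conversely, if $\delta\ge C_*\delta_s(T)$ for a large constant $C_*$, no estimator has rate $\sqrt T$ uniformly over the models satisfying (i)–(iii) with fixed, sufficiently large constants. The obstruction is already present in the setting of [11]. For a compound Poisson process and the diffusion clocks with unknown analytic $g$ of Example 3.4, the critical step is of order $\log\log T/(\log T)^3$. We do not determine the critical constant. The limit theorem (1.3) is proved for regular grids and bounded $\varphi$, whereas [11] allows irregular grids and some unbounded functions.

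Several of our tools have precedents. Combining time scales to cancel a bias is Richardson's idea, familiar in high-frequency statistics from Zhang [19]. Chebyshev-like nodes were used to keep the weights small by Low, Kliuchnikov and Wiebe [16]. The lower bound is related in spirit to the instability of approximation from equispaced samples [18]. It builds on Belomestny's observation [2, Section 2.3] that randomness can be moved between the clock and the Lévy process. Hidden Markov laws close to independence are also compared in [1].

Section 2 proves consistency of (1.2) without independence. Section 3 introduces the Markov clocks, the basic variance estimate and the examples. Section 4 proves (1.3), and Section 5 proves the converse. Three auxiliary lemmas are proved in the appendices.

## 2. Estimation of integrals of the Lévy measure

Throughout, $X_0=0$ and $X$ is a semimartingale, in a filtration $(\mathcal G_t)$, with characteristics
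$$\big(b\,\tau(t),\ \sigma^2\tau(t),\ r(t)dt\,\nu(dx)\big).$$
This covers (1.1) whenever the $\tau(t)$ are stopping times of a filtration in which $Z$ is a Lévy process. In particular, it covers independent clocks. The generator of $Z$ is
$$A\psi(x)=b\psi'(x)+\frac{\sigma^2}2\psi''(x)+\int\big(\psi(x+z)-\psi(x)-z\psi'(x)\mathbf 1_{|z|\le1}\big)\nu(dz).$$
If $\psi\in C_b^3$, then $A\psi$ is bounded and Lipschitz.

**Theorem 2.1.** *Suppose that $\tau(T)/T\to\bar\zeta\in[0,\infty)$ in probability and that, for every $\eta>0$,*
$$\lim_{R\to\infty}\limsup_{T\to\infty}\mathbb P\Big(\int_0^T r(u)\mathbf 1_{r(u)>R}\,du>\eta T\Big)=0. \tag{2.1}$$
*Let $\varphi$ be bounded and $\nu$-a.e. continuous, with $\varphi(0)=0$ and $\varphi(x)/x^2\to c_\varphi\in\mathbb R$ as $x\to0$. Then, along any deterministic grids with $T\to\infty$ and mesh $\bar\delta\to0$,*
$$\hat\beta_n(\varphi)\stackrel{\mathbb P}{\to}\bar\zeta\,\big(\beta(\varphi)+c_\varphi\sigma^2\big).$$

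*Proof.* Let $\psi\in C_b^3$ with $\psi(0)=0$, and let $\underline u$ be the last grid point before $u$. By Itô's formula,
$$T\hat\beta_n(\psi)=\int_0^T r(u)A\psi(X_u-X_{\underline u})\,du+M_T, \tag{2.2}$$
where $M$ is a local martingale with $\langle M\rangle_T\le C\tau(T)$. Lenglart's inequality gives $M_T=O_P(\sqrt T)$.

Let $N_\eta$ count the grid intervals on which $|X_u-X_{\underline u}|$ exceeds $\eta$. Apply (2.2) to a nonnegative function that equals one outside $(-\eta,\eta)$, stopping each increment when it first exceeds $\eta$ in modulus. This gives $N_\eta=O_P(T)$. Now
$$\int_0^T r\,|A\psi(X_u-X_{\underline u})-A\psi(0)|\,du\le C\Big(\eta\tau(T)+\int_0^T r\mathbf 1_{r>R}\,du+R\bar\delta N_\eta\Big).$$
Divide by $T$, pass to the limit along the grids, and then let $R\to\infty$ and $\eta\to0$. We obtain $\hat\beta_n(\psi)\to\bar\zeta A\psi(0)$ in probability.

Put $w(x)=x^2/(1+x^2)$, and let $\mu$ be the finite measure $w\,d\nu$ plus a mass $\sigma^2$ at zero. The function $h=\varphi/w$, with $h(0)=c_\varphi$, is bounded and $\mu$-a.e. continuous. Hence there are $h^\pm\in C_b^3$ with $h^-\le h\le h^+$ and $\mu(h^+-h^-)$ arbitrarily small. Since $wh^-\le\varphi\le wh^+$ and $A(wh^\pm)(0)=\mu(h^\pm)$, the result follows. □

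**Remark 2.2.** Let $r=g(Y)$ for an ergodic diffusion $Y$ with invariant probability $\zeta$. By the ergodic theorem [14, Theorem 20.14], both assumptions on the clock hold when $\zeta(g)<\infty$. For the above test functions, the consistency in [11, Theorem 4.1] therefore needs neither independence nor moments of order $2+\varepsilon$.

## 3. Random clocks driven by ergodic Markov processes

From now on $t_k=k\delta$ and $T=n\delta$. We fix a bounded measurable $\varphi$ with $\varphi(0)=0$, numbers $2\le p<q<\infty$, and
$$\kappa:=\min\{1/4,\ 1/p-1/q\}.$$
We write $\|\cdot\|_p$ for the $L^p$ norm and $H(t):=\mathbb E\varphi(X_t)$.

**Conditions 3.1.** Let $B\ge1$.

(a) $r(t)=g(Y_t)$ for an adapted, càdlàg, stationary Markov process $Y$ with semigroup $P_t$ and marginal law $\zeta$. Given $\mathcal G_t$, the law of $(Y_{t+u},X_{t+u}-X_t)_{u\ge0}$ is a function of $Y_t$ alone, the same for every $t$.

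(b) $\|r(0)\|_q\le B$. Moreover, $\|P_tF-\zeta(F)\|_2\le\rho(t)\|F\|_p$ for all $F\in L^p(\zeta)$, where $\rho$ is nonincreasing and $\rho(0)+\int_0^\infty\rho\le B$.

(c) One of the following holds:

- (S) $|b|+\sigma^2+\int(1\wedge x^2)\nu(dx)\le B$, and $\varphi\in C_b^3$ with $\varphi'(0)=\varphi''(0)=0$;
- (P) $Z$ is a compound Poisson process with $\nu(\mathbb R)\le B$.

For $s\ge0$, let $\mathcal M(s,B)$ be the class of models that satisfy Conditions 3.1 and for which $H$ is smooth on $[0,\infty)$, with
$$\sup_{t\ge0}|H^{(i)}(t)|\le B^i(i!)^s,\qquad i\ge1. \tag{3.1}$$

Set $\bar\zeta=\zeta(g)$ and $\theta=\bar\zeta\beta(\varphi)$, and define
$$J_t:=\sum_{u\le t}\varphi(\Delta X_u),\qquad\tilde J_t:=J_t-\theta t.$$
Thus $J_T/T$ is the statistic one would use if the whole path were observed. The realized variation at scale $j\delta$ is
$$\hat\beta^{(j)}:=\frac1{j\delta(n-j+1)}\sum_{i=0}^{n-j}\varphi(X_{(i+j)\delta}-X_{i\delta}).$$
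The next result shows that all small scales have the same random error to first order.

**Proposition 3.2.** *Under Conditions 3.1, there is $C=C(B,p,q,\varphi)$ such that $\mathbb E\tilde J_t^2\le Ct$ for all $t$, and $|H(h)-\theta h|\le Ch^{1+\kappa}$ for $h\le1$. Moreover, for $T\ge1$ and $1\le j\le n/2$,*
$$\Big\|\hat\beta^{(j)}-\frac{H(j\delta)}{j\delta}-\frac{\tilde J_T}T\Big\|_2\le\frac{C(j\delta)^\kappa}{\sqrt T}. \tag{3.2}$$

*Proof.* The martingale $J_t-\beta(\varphi)\tau(t)$ has variance $\bar\zeta\beta(\varphi^2)t$, and $\operatorname{Var}\tau(t)\le Ct$ by (b). This proves the first bound.

Let $\xi_0,\xi_1,\dots$ be the values of one functional of the increments of $X$ on consecutive intervals of length $h$. Write $\mathbb E[\xi_i|\mathcal G_{ih}]=F(Y_{ih})$. The variables $\xi_i-F(Y_{ih})$ are martingale differences, and $\sum_{i\ge0}\rho(ih)\le B(1+1/h)$. Hence
$$\operatorname{Var}\sum_{i<N}\xi_i\le CN\big(\mathbb E\xi_0^2+(1+1/h)\|F\|_p^2\big). \tag{3.3}$$

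Take $h=j\delta$. The sum defining $\hat\beta^{(j)}$ splits into $j$ sums over consecutive intervals, each with at most $T/h$ terms. Its normalizing factor is at most $2/(jT)$. If $h>1$, then (3.3) and the boundedness of $\varphi$ give $\operatorname{Var}\hat\beta^{(j)}\le C/T$, and (3.2) follows.

Suppose that $h\le1$. Put $\omega(x)=1\wedge|x|$ in case (S), and $\omega(x)=\mathbf 1_{x\ne0}$ in case (P). In both cases $A\varphi(0)=\beta(\varphi)$ and
$$|A\varphi(x)-A\varphi(0)|\le C\omega(x),\qquad|\varphi(x+z)-\varphi(x)-\varphi(z)|\le C\omega(x)\omega(z).$$
In case (S) we also have $|\varphi'|\le C\omega$. Furthermore, $\mathbb E\,\omega(X_u)^2\le Cu$. In case (S) this follows from Dynkin's formula for $x^2/(1+x^2)$, and in case (P) from the expected number of jumps.

Itô's formula, which in case (P) is the compensation formula, gives
$$\xi:=\varphi(X_h)-J_h=D+M_h,\qquad D=\int_0^h r(u)\big(A\varphi(X_u)-A\varphi(0)\big)du,$$
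where $M$ is a martingale with $\langle M\rangle_h\le C\int_0^h r(u)\omega(X_u)^2du$. Since $\omega\le1$, Hölder's inequality yields
$$\|D\|_p\le Ch^{1+1/p-1/q}\le Ch^{1+\kappa},\qquad\mathbb EM_h^2\le Ch^{3/2}.$$
Thus $\mathbb E\xi^2\le Ch^{1+2\kappa}$ and $\|\mathbb E[\xi|\mathcal G_0]\|_p\le Ch^{1+\kappa}$. The second bound of the proposition follows, because $\mathbb E\xi=H(h)-\theta h$.

Let $\xi^{(i)}$ be the analogue of $\xi$ on $[i\delta,(i+j)\delta]$. Then
$$\hat\beta^{(j)}-\frac{H(h)}h=\frac1{h(n-j+1)}\Big\{\sum_{i=0}^{n-j}(\xi^{(i)}-\mathbb E\xi)+\sum_{i=0}^{j-1}(\tilde J_{T-i\delta}-\tilde J_{i\delta})\Big\}.$$
By (3.3), the first sum has $L^2$ norm at most $Cj\sqrt T h^\kappa$. The second differs from $j\tilde J_T$ by at most $Cj\sqrt h$ in $L^2$. Finally,
$$\Big|\frac j{h(n-j+1)}-\frac1T\Big|\le\frac{2h}{T^2}.$$
These three estimates give (3.2). □

In the examples, $\mathcal A$ denotes the generator of $(X,Y)$, and we regard $\varphi$ as a function of $(x,y)$. We verify (3.1) through the iterated Dynkin formula
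$$H^{(i)}(t)=\mathbb E\,\mathcal A^i\varphi(X_t,Y_t). \tag{3.4}$$

**Example 3.3 (Cox–Ingersoll–Ross clock with leverage).** Let $Y=r$, and let $(X,r)$ be the affine process [8] with generator
$$\begin{aligned}\mathcal AF={}&y\Big(bF_x+\frac{\sigma^2}2F_{xx}+\varrho\sigma vF_{xy}+\frac{v^2}2F_{yy}\Big)+\alpha(m-y)F_y\\&+y\int\big(F(x+z,y+\vartheta(z))-F-zF_x\mathbf 1_{|z|\le1}\big)\nu(dz).\end{aligned}$$
Here $\alpha,m,v>0$ and $|\varrho|\le1$, while $\vartheta\ge0$ is bounded with $\beta(\vartheta)<\alpha$. The Brownian parts have correlation $\varrho$, and a jump of $X$ of size $z$ raises $r$ by $\vartheta(z)$.

The rate is a subcritical branching process with immigration, with mechanism
$$\phi(u)=\alpha u+v^2u^2/2+\beta(e^{-u\vartheta}-1).$$
Since $\int^\infty du/\phi(u)<\infty$, Li and Ma [15, Theorems 2.5 and 2.7] show that its stationary version is strongly mixing at a geometric rate, and that
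$$\mathbb Ee^{-\lambda r(0)}=\exp\Big(-\alpha m\int_0^\lambda\frac{u\,du}{\phi(u)}\Big).$$
This transform is analytic at zero, so $\mathbb E\,r(0)^j\le C^jj!$. By the covariance inequality for strong mixing, (b) holds with $p=4$ and $q=8$.

For $F=\sum_{j\le d}y^j\psi_j(x)$, set $|F|_l=\sum_jj!\,\|\psi_j\|_{C^l_b}$. We have
$$\begin{aligned}\mathcal A(y^j\psi)={}&y^{j+1}A\psi+jy^j(\varrho\sigma v\psi'-\alpha\psi)+j\Big(\alpha m+\frac{v^2}2(j-1)\Big)y^{j-1}\psi\\&+\sum_{i=1}^j\binom jiy^{j-i+1}\int\vartheta(z)^i\psi(\cdot+z)\nu(dz).\end{aligned}$$
The last sum has norm at most $j\,\beta(e^\vartheta-1)\,|y^j\psi|_l$. Hence $\mathcal A$ raises the degree by at most one, and $|\mathcal AF|_l\le C(d+1)|F|_{l+2}$. Combined with the moment bound and (3.4), this gives
$$|H^{(i)}|\le C^i\,i!\,\|\varphi\|_{C_b^{2i}}.$$
Consequently the model belongs to $\mathcal M(s,B)$, for some $B$, in each of the following cases.

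1. $Z$ is any Lévy process, $\varphi$ is as in (S), and $\|\varphi^{(l)}\|_\infty\le C^{l+1}(l!)^{s_0}$ for all $l$. Then $s=1+2s_0$. For $s_0>1$ this includes bump functions with compact support.
2. $Z$ is compound Poisson and $\varphi$ is any bounded measurable function with $\varphi(0)=0$. No derivatives in $x$ occur, and $s=1$.

**Example 3.4 (a diffusion clock with analytic $g$).** Let $Y$ be the stationary solution on $(-1,1)$ of
$$dY_t=-2Y_t\,dt+\sqrt{2(1-Y_t^2)}\,dW_t. \tag{3.5}$$
Its generator is $\mathcal L=(1-y^2)\partial_y^2-2y\partial_y$, and $\zeta$ is uniform. The Legendre polynomials $p_j$ satisfy $\mathcal Lp_j=-j(j+1)p_j$, so the mixing bound in (b) holds with $\rho(t)=e^{-2t}$.

Let $\mathcal J$ be the class of models in which $Z$ is compound Poisson with $\nu(\mathbb R)\le1$ and independent of $Y$, and $g$ is as follows. It is nonnegative on $[-1,1]$ with $\bar\zeta=1$. It is analytic and bounded by $2$ inside the ellipse with foci $\pm1$ whose semiaxes add up to $e^{1/25}$.

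Here $\mathcal A=\mathcal L+gA$. Take $i+1$ nested complex neighbourhoods of $[-1,1]$ inside the ellipse, with gaps of order $1/i$. By Cauchy's estimates, each application of $\mathcal A$ costs a factor $Ci^2$ in passing from one to the next. Thus $|H^{(i)}|\le(Ci^2)^i$, and $\mathcal J\subset\mathcal M(2,B)$ for some $B$.

**Example 3.5 (finite-state clocks).** Let $\mathcal C$ be the class of models in which $Z$ is compound Poisson with $\nu(\mathbb R)\le1$, and $Y$ is an independent stationary reversible chain on any finite set. We require exit rates at most $2$, spectral gap at least $1$, $0\le g\le2$ and $\bar\zeta=1$. Then $\|\mathcal A\|\le8$ on bounded functions, so $\mathcal C\subset\mathcal M(0,B)$ for some $B$.

## 4. Central limit theorems

By Proposition 3.2, we may combine scales as long as the weights are not too large. We use the following weights.

Given $k\ge1$, take the nodes $n_0=1$ and $n_i=2i^2$ for $1\le i<k$. Let $a_i=\prod_{j\ne i}n_j/(n_j-n_i)$ be the Lagrange weights for evaluation at zero. Given $\ell\ge1$, define $w_j$ by
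$$\Big(1-\sum_{i=0}^{k-1}a_iz^{n_i}\Big)^\ell=1-\sum_{j\ge1}w_jz^j. \tag{4.1}$$

**Lemma 4.1.** *Put $K=k\ell$. Then $w_j=0$ for $j>2kK$, and $\sum_jw_jP(j)=P(0)$ for every polynomial $P$ of degree less than $K$. Moreover, $\sum_j|w_j|j^{1/4}\le e^{3\ell}$.*

The proof is in Appendix A. Our estimator is
$$\tilde\beta_T:=\sum_jw_j\hat\beta^{(j)},\qquad\ell=\Big\lceil\frac\kappa{12}\log\log T\Big\rceil,\qquad k=\Big\lceil\frac{\log T}\ell\Big\rceil. \tag{4.2}$$
The weights depend only on $T$ and $\kappa$.

To describe the limit, put $u=\int_0^\infty(P_tg-\bar\zeta)dt$, which converges in $L^2(\zeta)$ by (b). Define
$$M_t=J_t-\beta(\varphi)\tau(t),\qquad M'_t=u(Y_t)-u(Y_0)+\tau(t)-\bar\zeta t,$$
and
$$\Sigma^2:=\bar\zeta\beta(\varphi^2)+\beta(\varphi)^2\Gamma+2\beta(\varphi)\mathbb E[M_1M_1'],\qquad\Gamma:=2\int_0^\infty\operatorname{Cov}(r(0),r(t))\,dt.$$

**Theorem 4.2.** *Let $s\ge0$ and $B\ge1$. There are $c_*,C>0$ such that, for all large $T$ and all $\delta\le c_*\delta_s(T)$,*
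$$\sup_{\mathcal M(s,B)}\sqrt T\,\Big\|\tilde\beta_T-\frac{J_T}T\Big\|_2\le C\big(\delta^{\kappa/2}+T^{-1/2}\big). \tag{4.3}$$
*In particular, $\sup_{\mathcal M(s,B)}\|\tilde\beta_T-\theta\|_2\le C/\sqrt T$. For each model in $\mathcal M(s,B)$, as $T\to\infty$ with $\delta\le c_*\delta_s(T)$,*
$$\sqrt T\,(\tilde\beta_T-\theta)\stackrel{\mathfrak D}{\to}\mathcal N(0,\Sigma^2).$$

*Proof.* For large $T$ we have $2kK\le n/2$ and $\delta\le(\log T)^{-1/2}$. Put $G(t)=H(t)/t=\int_0^1H'(vt)dv$. Proposition 3.2 gives $G(0)=\theta$. Since $\sum w_j=1$, it also gives
$$\sqrt T\,\Big\|\tilde\beta_T-\sum_jw_jG(j\delta)-\frac{\tilde J_T}T\Big\|_2\le Ce^{3\ell}\delta^\kappa\le C(\log T)^{\kappa/4}\delta^\kappa\le C\delta^{\kappa/2}.$$

We turn to the bias. By (3.1), $|G^{(K)}|\le B^{K+1}((K+1)!)^s$. Expand $G$ at zero to degree $K-1$ and apply Lemma 4.1. Using $(K+1)!\le(2K)^K$, $K!\ge(K/e)^K$ and $\ell\le K$, we get
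$$\Big|\sum_jw_jG(j\delta)-\theta\Big|\le e^{3\ell}B^{K+1}((K+1)!)^s\frac{(2kK\delta)^K}{K!}\le B\big(2^{s+1}e^4B\,kK^s\delta\big)^K.$$
For large $T$,
$$\log T\le K\le2\log T,\qquad k\le\frac{24\log T}{\kappa\log\log T}.$$
Hence $kK^s\delta\le24\cdot2^sc_*/\kappa$. Choose $c_*$ so that the base of the $K$-th power is at most $1/e$. The bias is then at most $B/T$, which proves (4.3). The risk bound follows from $\mathbb E\tilde J_T^2\le CT$.

It remains to show that $\tilde J_T/\sqrt T$ is asymptotically normal. We use the classical reduction to a martingale (cf. [3]). Since $P_tu-u=-\int_0^t(P_vg-\bar\zeta)dv$, the process $M'$ is a square integrable martingale, and
$$\tilde J_t=M_t+\beta(\varphi)M_t'-\beta(\varphi)\big(u(Y_t)-u(Y_0)\big).$$
The last term is bounded in $L^2$.

By (a), the successive unit-length paths of $Y$ and of the increments of $X$ form a stationary Markov chain. Its transition depends only on the endpoint of $Y$, so it is mixing by (b). The central limit theorem for stationary ergodic martingale differences [4, Section 18] therefore applies to $M+\beta(\varphi)M'$ at integer times. The remaining fraction of a unit of time contributes a term bounded in $L^2$. The limiting variance is $\Sigma^2$, because $\mathbb EM_1^2=\bar\zeta\beta(\varphi^2)$ and $\mathbb E(M_1')^2=\lim_t\operatorname{Var}\tau(t)/t=\Gamma$. □

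**Remark 4.3.**

1. For an independent clock, $\mathbb E[M_1|Y]=0$ and the last term of $\Sigma^2$ vanishes. We recover the variance anticipated in [11, (5.13)]. In Example 3.3, $u(y)=(y-\bar\zeta)/(\alpha-\beta(\vartheta))$, so
$$\mathbb E[M_1M_1']=\frac{\bar\zeta\,\beta(\varphi\vartheta)}{\alpha-\beta(\vartheta)}.$$
The cross term in $\Sigma^2$ thus comes only from common jumps.
2. Suppose that Conditions 3.1 hold and, in place of (3.1), that $H$ has a bounded continuous derivative of some fixed order $K+1\ge2$. With $k=K$ and $\ell=1$ the bias is $O(\delta^K)$. The same proof gives the central limit theorem when $T\to\infty$ and $T\delta^{2K}\to0$. For $K=1$ the estimator is (1.2), so its limit theorem also holds with leverage.

## 5. Necessity of the sampling condition

**Theorem 5.1.** *Let $\varphi$ be bounded, measurable and not identically zero, with $\varphi(0)=0$. Let $s\ge0$ and $\eta>0$. There are constants $B_0=B_0(s,\varphi)$, $c=c(\varphi)>0$ and $C_*=C_*(s,\eta)$ such that, if $T\to\infty$ and $\delta\ge C_*\delta_s(T)$, then*
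$$\liminf_{T\to\infty}\ \inf_{\hat\theta}\ \sup_{\mathcal M(s,B_0)}\mathbb P\Big(|\hat\theta-\theta|\ge c\,\frac{(\log T)^\eta}{\sqrt T}\Big)\ge\frac12.$$
*The infimum is over all estimators based on $X_\delta,\dots,X_{n\delta}$. The supremum may be restricted to compound Poisson processes with independent clocks and $\bar\zeta=1$. It may be restricted further to $\mathcal C$ when $s=0$, to clocks driven by (3.5) when $s\ge2$, and to $\mathcal J$ when $s=2$.*

The proof compares two models. In one, a few pairs of jumps are merged into double jumps. In the other, small fluctuations of the clock put equally many extra pairs into the same sampling interval.

*Proof.* Write $L=\log T$ and take $C_*\ge2$. Dividing the step by an integer only adds observations, so we may assume that
$$C_*\delta_s(T)/2\le\delta\le C_*\delta_s(T).$$
Let $\Theta$ denote any factor bounded by a constant times a power of $L$, with an exponent that depends only on $s$. For instance, $1/\delta\le\Theta$. Set
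$$d=\lfloor L/100\rfloor,\qquad\varepsilon=L^\eta T^{-1/2},\qquad a=T^{-1/5}.$$
All statements below are for large $T$.

**Step 1. The driving process.** We need a stationary reversible process $Y$ with generator $\mathcal L$ and spectral gap at least one, together with functions $e_1,\dots,e_d$, such that:

- (Y1) the $e_i$ are centered and orthogonal in $L^2(\zeta)$, with $\mathcal Le_i=-\lambda_ie_i$, $|e_i|\le1$ and $1/\zeta(e_i^2)\le\Theta$;
- (Y2) for some $\Lambda\in[L^s,4L^s]$, we have $\Lambda\le\lambda_i\le6\Lambda$ and $|\lambda_i-\lambda_j|\ge\Lambda|i-j|/d$;
- (Y3) $\|\mu P_t\|\le Ce^{-t}\|\mu\|$ in total variation, for every signed measure $\mu$ of total mass zero, with $C$ absolute.

For any $s\ge0$ we may use a chain on $\{1,\dots,d\}\times\{-1,1\}$. Put $\Lambda=L^s$ and $\lambda_i=\Lambda(1+i/d)$. In state $(i,\pm1)$ the chain waits an exponential time of rate $\lambda_i$. It then draws a new state, giving $(j,\pm1)$ a probability proportional to $\lambda_j$. The uniform law is reversible, and the functions $e_i(j,\pm1)=\pm\mathbf 1_{j=i}$ satisfy (Y1). The state is redrawn from a fixed law at rate at least one. This gives (Y3) and the spectral gap.

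For $s\ge2$ we may instead use (3.5). Put $m_0=\lceil L^{s/2}/d\rceil$, $\Lambda=(m_0d)^2$ and $e_i=p_{m_0(d+i)}$. The degrees are at most $4L^{s/2}$. Properties (Y1) and (Y2) follow from the eigenvalues $j(j+1)$, together with $|p_j|\le1$ and $\zeta(p_j^2)=1/(2j+1)$. Property (Y3) follows from the expansion $\sum_j(2j+1)e^{-j(j+1)t}p_j(y)p_j(y')$ of the transition density with respect to $\zeta$.

**Step 2. The two models.** Put $x=\Lambda\delta$. Then $x\to0$, $1/x\le L$ and $xd\ge C_*(\log L)/400$. Lemma B.1 provides real numbers $c_i$ with $\sum|c_i|\le64T^{1/20}$ for which
$$\gamma_m:=\frac1{\delta^2}\sum_ic_i\int_0^\delta\int_{m\delta}^{(m+1)\delta}e^{-\lambda_i|t-u|}\,dt\,du \tag{5.1}$$
satisfies
$$\gamma_0=1,\qquad\sum_{m\ge1}|\gamma_m|\le\Theta L^{-C_*/6400}. \tag{5.2}$$
Let $c_i^\pm$ be the positive and negative parts of $c_i$, and define
$$V_\pm=\sum_i\Big(\frac{2\varepsilon c_i^\pm}{\delta\,\zeta(e_i^2)}\Big)^{1/2}e_i,\qquad g_\pm=1+V_\pm.$$
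Then $\|V_\pm\|_\infty\le\Theta\varepsilon^{1/2}T^{1/40}\le a$ and $\zeta(g_\pm)=1$.

There is $x_0\neq0$ with $\varphi(2x_0)\ne2\varphi(x_0)$, since otherwise $\varphi$ would be zero or unbounded. Put $\varepsilon_+=0$ and $\varepsilon_-=\varepsilon$. In model $\pm$, the clock has rate $g_\pm(Y)$ and $Z$ is independent of $Y$. It has jumps $x_0$ at rate $1-2\varepsilon_\pm$ and jumps $2x_0$ at rate $\varepsilon_\pm$. The two targets differ by
$$\varepsilon\,|\varphi(2x_0)-2\varphi(x_0)|. \tag{5.3}$$

**Step 3. The models belong to the class.** Conditions 3.1 hold with $\rho(t)=e^{-t}$. To check (3.1), write $\mathcal A=\mathcal L+A+V_\pm A$, where $\|A\|\le2$, and expand $\mathcal A^i\varphi$ into $3^i$ terms. Each term has the form $h(y)A^l\varphi(x)$ with $l\le i$. If it contains no factor $V_\pm$, then $h$ is zero or one. If it contains $j\ge1$ such factors, we claim that
$$\|h\|_\infty\le a^j\big(32(jL)^s\big)^i. \tag{5.4}$$

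For the chain, this holds because $\|\mathcal L\|\le4L^s$. For the diffusion, $\mathcal L$ acts on polynomials $P$ of degree at most $4jL^{s/2}$. With $y=\cos t$, we have $\mathcal LP=\partial_t^2P(\cos t)-yP'(y)$. The Bernstein and Markov inequalities give $\|\mathcal LP\|_\infty\le2(\deg P)^2\|P\|_\infty$. Since $j^2\le j^s$, (5.4) follows.

Now
$$a^j(jL)^{si}\le\sup_{v>0}e^{-v/5}v^{si}\le(5s)^{si}(i!)^s,$$
with the convention $0^0=1$. By (3.4), condition (3.1) holds with a constant $B_0(s,\varphi)$.

For $s=0$, the chain models lie in $\mathcal C$. For $s=2$, the polynomials $V_\pm$ have degree at most $4L$. Bernstein's growth inequality bounds them by $ae^{4L/25}\le1$ inside the ellipse of Example 3.4. Hence the diffusion models lie in $\mathcal J$.

**Step 4. The samples cannot be distinguished.** Define
$$N_k=\frac{X_{k\delta}-X_{(k-1)\delta}}{x_0},\qquad U_k=\frac1\delta\int_{(k-1)\delta}^{k\delta}V_\pm(Y_t)\,dt,\qquad\gamma_m^\pm=\mathbb E\,U_1U_{1+m}.$$
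By (Y1), $\gamma_m^+-\gamma_m^-=2\varepsilon\gamma_m/\delta$.

Let $f$ be the Poisson probability function with mean $\delta$. Fix a history $N_1,\dots,N_{k-1}\le L$. By Lemma C.1, the conditional probability of $N_k=N$ in model $\pm$ is $f(N)R_\pm(N)$ for $N\le L$, where $R_\pm=1+O(\Theta a^2)$ and, more precisely,
$$\begin{aligned}R_\pm(N)={}&1+(N-\delta)\sum_{j<k}(N_j-\delta)\gamma^\pm_{k-j}\\&+\Big(\frac{\gamma_0^\pm}2+\frac{\varepsilon_\pm}\delta\Big)\big((N-\delta)^2-N\big)+O(\Theta a^3).\end{aligned} \tag{5.5}$$
Because $\gamma_0=1$, the coefficient of $(N-\delta)^2-N$ is exactly the same in the two models. By (5.2),
$$|R_+-R_-|\le\Delta:=\Theta\big(L^{\eta-C_*/6400}T^{-1/2}+T^{-3/5}\big).$$
Since $n\le\Theta T$, we can choose $C_*=C_*(s,\eta)$ so that $n\Delta^2\to0$.

Given $Y$, the number of jumps in a sampling interval is Poisson with mean at most $2\delta$. The conditional probability of $N_k>L$ is therefore at most $(2\delta)^{L/2}\le T^{-2}$. Using $R_\pm\ge1/2$, we obtain
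$$\begin{aligned}\sum_{N\le L}f\sqrt{R_+R_-}&=\frac12\sum_{N\le L}f\,\Big(R_++R_--\big(\sqrt{R_+}-\sqrt{R_-}\big)^2\Big)\\&\ge1-T^{-2}-\Delta^2.\end{aligned}$$
Sum successively over $N_n,\dots,N_1\le L$. The Hellinger affinity of the two samples is at least $(1-T^{-2}-\Delta^2)^n$, which tends to one. Their total variation distance thus tends to zero. By (5.3), Le Cam's two-point inequality proves the theorem with $c=|\varphi(2x_0)-2\varphi(x_0)|/2$. □

**Corollary 5.2.** *Let $\varphi$ be as in Theorem 5.1. Consider $\mathcal M(s,B)$ with $B\ge B_0$, or $\mathcal J$ with $s=2$, or $\mathcal C$ with $s=0$. There are $0<c_*<C_*<\infty$ such that $\sqrt T$ times the minimax root mean square error for $\theta$ stays bounded if $\delta\le c_*\delta_s(T)$, and tends to infinity if $\delta\ge C_*\delta_s(T)$.*

*Proof.* Combine Theorems 4.2 and 5.1 with Examples 3.4 and 3.5. □

The lower bound concerns these nonparametric classes. We make no claim that the condition is necessary within the Cox–Ingersoll–Ross family alone.

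## Appendix A: The extrapolation weights

*Proof of Lemma 4.1.* Put $E(z)=1-\sum a_iz^{n_i}$. The identity $\sum a_iP(n_i)=P(0)$ for $\deg P<k$, applied to falling factorials, says that $E$ has a zero of order at least $k$ at $z=1$. Hence $E^\ell$ has a zero of order at least $K$ there, which gives the polynomial identity for the $w_j$. The degree of $E^\ell$ is at most $2k^2\ell=2kK$.

For $1\le i<k$,
$$|a_i|=\frac1{2i^2-1}\prod_{1\le j<k,\ j\ne i}\frac{j^2}{|j^2-i^2|}=\frac1{2i^2-1}\cdot\frac{2\,((k-1)!)^2}{(k-1-i)!\,(k-1+i)!}\le\frac2{i^2}.$$
Since $\sum a_i=1$, we also have $|a_0|\le1+\pi^2/3$. The norm $\|\sum b_jz^j\|=\sum|b_j|(1+j)^{1/4}$ is submultiplicative, and
$$\|E\|\le1+2^{1/4}\Big(1+\frac{\pi^2}3\Big)+2\cdot3^{1/4}\sum_{i\ge1}i^{-3/2}<e^3.$$
Thus $\|E^\ell\|\le e^{3\ell}$. □

## Appendix B: An exponential sum concentrated at lag zero

**Lemma B.1.** *Suppose that $\Lambda\le\lambda_i\le6\Lambda$ and $|\lambda_i-\lambda_j|\ge\Lambda|i-j|/d$ for $1\le i,j\le d$, and that $x=\Lambda\delta\le1/10$. There are real $c_i$ such that the numbers (5.1) satisfy*
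$$\gamma_0=1,\qquad\sum_i|c_i|\le64e^{5d},\qquad\sum_{m\ge1}|\gamma_m|\le C\,d\,x^{-2}e^{-xd/16},$$
*where $C$ is absolute.*

*Proof.* Put $x_i=\lambda_i\delta$ and $z_i=e^{-x_i}$. Then
$$z_i\ge\frac12,\qquad\frac x2\le\frac{x_i}2\le1-z_i\le6x,\qquad|z_i-z_j|\ge\frac{x|i-j|}{2d}.$$
Consider the partial fraction expansion
$$\Phi(w)=\frac{(1-w)^{d-1}}{\prod_i(1-wz_i)}=\sum_i\frac{b_i}{1-wz_i},\qquad b_i=\frac{(z_i-1)^{d-1}}{\prod_{j\ne i}(z_i-z_j)}.$$
The coefficients satisfy
$$\sum_i|b_i|\le\sum_i\frac{(12d)^{d-1}}{(i-1)!\,(d-i)!}=\frac{(24d)^{d-1}}{(d-1)!}\le(24e)^d\le e^{5d}.$$

Take first $c_i=b_ix_i^2/(1-z_i)^2$, so that $|c_i|\le4|b_i|$. Direct integration in (5.1) gives
$$\gamma_m=\sum_ib_iz_i^{m-1}\quad(m\ge1),\qquad\gamma_0=2\sum_ib_i\frac{z_i-1-\log z_i}{(1-z_i)^2}.$$
Thus $\gamma_1,\gamma_2,\dots$ are the Taylor coefficients of $\Phi$. The elementary identity
$$\frac{z-1-\log z}{(1-z)^2}=\int_0^\infty\frac{v\,dv}{(1+vz)(1+v)^2}$$
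gives
$$\gamma_0=2\int_0^\infty\Phi(-v)\frac{v\,dv}{(1+v)^2}. \tag{B.1}$$

Let $\Pi=\prod_i2/(1+z_i)\ge1$. For $|w|=1$ we have $|1-w|/|1-wz_i|\le2/(1+z_i)$. Hence $|\Phi(w)|\le2\Pi/x$, and $|\gamma_m|\le2\Pi/x$ for all $m\ge1$.

The integrand in (B.1) is positive. For $3\le v\le4$,
$$\Phi(-v)\ge\frac15\prod_i\frac4{1+3z_i}=\frac\Pi5\prod_i\Big(1+\frac{1-z_i}{1+3z_i}\Big)\ge\frac\Pi5\Big(1+\frac x8\Big)^d.$$
On this interval $v/(1+v)^2\ge4/25$, so $\gamma_0\ge\Pi e^{xd/16}/16$.

Now divide all the $c_i$ by $\gamma_0$. Then $\sum|c_i|\le64e^{5d}$ and, for $m\ge1$,
$$|\gamma_m|\le\min\Big\{\frac{32}xe^{-xd/16},\ 16e^{5d-x(m-1)}\Big\}.$$
Summing the first bound up to $m=\lceil6d/x\rceil$, and the second beyond it, completes the proof. □

## Appendix C: Conditional law of the increments

We keep the notation of Section 5, fix one of the two models, and write $\varepsilon'=\varepsilon_\pm\le a^2$.

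**Lemma C.1.** *Uniformly in $k$ and in $N_1,\dots,N_{k-1},N\le L$, we have $R_\pm(N)=1+O(\Theta a^2)$, and (5.5) holds.*

*Proof.* Given $Y$, the $N_k$ are independent. Summing over the number $i$ of double jumps gives $\mathbb P(N_k=N|Y)=f(N)S(N,U_k)$, where
$$S(N,U)=e^{-\delta U+\varepsilon'\delta(1+U)}\sum_{i\le N/2}\frac{N!}{(N-2i)!\,i!}(1-2\varepsilon')^{N-2i}\Big(\frac{\varepsilon'}\delta\Big)^i(1+U)^{N-i}.$$
For $N\le L$ and $|U|\le a$, the terms with $i\ge2$ add up to $O(\Theta a^4)$. Expanding the other two terms, we obtain
$$S(N,U)=1+(N-\delta)U+\Big(\frac{U^2}2+\frac{\varepsilon'}\delta\Big)\big((N-\delta)^2-N\big)+O(\Theta a^3). \tag{C.1}$$

Introduce the kernels
$$\mathsf S_N(y,\cdot)=\mathbb E_y[S(N,U_1);Y_\delta\in\cdot],\qquad\mathsf U(y,\cdot)=\mathbb E_y[U_1;Y_\delta\in\cdot].$$
In the operator norm induced by total variation, $\|\mathsf U\|\le a$ and
$$\mathsf S_N=P_\delta+(N-\delta)\mathsf U+O(\Theta a^2).$$
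Also $\zeta\mathsf U1=0$. Let $\pi_k$ be the law of $Y_{(k-1)\delta}$ given $N_1,\dots,N_{k-1}$. By Bayes' formula,
$$R_\pm(N)=\pi_k\mathsf S_N1,\qquad\pi_{k+1}=\frac{\pi_k\mathsf S_{N_k}}{\pi_k\mathsf S_{N_k}1},\qquad\pi_1=\zeta.$$

Put $\mu_k=\pi_k-\zeta$. The recursion first gives $\mu_{k+1}=\mu_kP_\delta+O(\Theta a)$, with an error of total mass zero. By (Y3) and $\sum_je^{-j\delta}\le\Theta$, it follows that $\|\mu_k\|\le\Theta a$. Consequently,
$$\pi_k\mathsf S_N1=1+(N-\delta)\mu_k\mathsf U1+O(\Theta a^2)=1+O(\Theta a^2),$$
which is the first assertion.

Inserting these bounds in the recursion improves it to
$$\mu_{k+1}=\mu_kP_\delta+(N_k-\delta)\zeta\mathsf U+O(\Theta a^2).$$
The error again has total mass zero. A second use of (Y3) yields
$$\mu_k=\sum_{j<k}(N_j-\delta)\,\zeta\mathsf UP_{(k-1-j)\delta}+O(\Theta a^2).$$
By the Markov property, $\zeta\mathsf UP_{(k-1-j)\delta}\mathsf U1=\gamma^\pm_{k-j}$. Therefore
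$$\mathbb E_{\pi_k}U_1=\sum_{j<k}(N_j-\delta)\gamma^\pm_{k-j}+O(\Theta a^3),\qquad\mathbb E_{\pi_k}U_1^2=\gamma_0^\pm+O(\Theta a^3).$$
Integrating (C.1) under $\mathbb P_{\pi_k}$ gives (5.5). □
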